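# An iterative method for the proximal split feasibility problem with non-vanishing errors in the forward operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Liu and Li proved strong convergence of a self-adaptive inertial viscosity method for the consistent proximal split feasibility problem in Hilbert spaces, with all operators evaluated exactly. We modify the stepsize so that the same limit is reached even if the computed values of the linear operator $A$ are arbitrarily wrong at most iterations. Accurate values must recur often enough, but need not be recognized. The errors in $A^*$ and in the proximal mappings must be $o(\varepsilon_n)$, where the cut-off $\varepsilon_n\to0$ is chosen independently of the viscosity weights. With exact data and no cut-off, the original iterates are recovered. For weights $1/(n+1)$, constant relaxation in $]0,2[$, and exact adjoint and proximal values, we characterize the tolerable error bounds. Without a cut-off, the critical spacing of accurate values is $\sqrt n$. In contrast, no deterministic method tolerates all vanishing errors in $A^*$ or in a proximal mapping.

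**Keywords** Proximal split feasibility problem · Viscosity-type method · Non-vanishing errors · Strong convergence

**Mathematics Subject Classification** 47J25 · 65J20 · 90C25

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving (1994) asks for a point of a closed convex set whose image under a bounded linear operator $A$ lies in a second such set. López et al. (2012) solved it with a stepsize that does not involve $\|A\|$. Moudafi and Thakur (2014) extended this to the proximal SFP, where the two sets consist of minimizers of convex functions. Using inertia and the viscosity method of Moudafi (2000), Ma et al. (2022, Theorem 3.1) obtained strong convergence. Their theorem assumes exact evaluations, whereas in applications $A$ is often discretized, simulated or available only with a delay.

Results on anchored methods usually require errors that are summable or small relative to the anchoring weights; see Xu (2002), Boikanyo and Moroşanu (2010) and, recently, Shehu (2026). Methods based on separating half-spaces allow more, and are the closest to ours. Bùi and Combettes (2020) admit evaluation points whose distance from the iterates tends to zero at any rate. Combettes and Eckstein (2018) admit bounded delays, and Alves et al. (2025) combine inertia with inexact resolvents. For a persistent mismatch between $A$ and its adjoint, Chouzenoux et al. (2021) prove convergence to the solution of a perturbed problem. This leads to the following question.

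**Question:** *Can the self-adaptive viscosity method converge strongly to the exact solution under errors that do not tend to zero, and which errors can it tolerate?*

We answer this for consistent problems. Theorem 3.1 allows unbounded, adversarial errors in $A$, provided accurate values recur and the other errors are dominated by a chosen null sequence. Theorem 3.2 gives necessary and sufficient conditions on the error bounds in $A$, for weights $1/(n+1)$, constant relaxation in $]0,2[$ and otherwise exact data. Theorem 3.3 shows that no deterministic method can treat $A^*$ or the proximal mappings in the same way. To our knowledge, these results are new.

Several ingredients are known. Obtaining a valid half-space from a perturbed evaluation point is the idea of the half-space methods above. Skipping steps below a threshold resembles the loping rule of Haltmeier et al. (2007). Estimates over blocks of iterations are standard for projection methods (Bauschke and Borwein 1996). Our counterexamples use slow rotation by projections, as in Hundal (2004), and resisting oracles (Nemirovsky and Yudin 1983). Theorem 3.3 is related to the result of Bakushinskii (1984) on unknown noise levels and to Seidman's (1980) divergence example for least squares projection.

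Section 2 collects the tools, Sect. 3 contains the main results, Sect. 4 gives examples, and Sect. 5 concludes.

## 2 Preliminaries

All spaces are real Hilbert spaces. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a proper lower semicontinuous convex function $G$ and $\tau>0$, the mapping
$$\operatorname{prox}_{\tau G}(x)=\arg\min_y\Big\{G(y)+\frac1{2\tau}\|x-y\|^2\Big\}$$
is firmly nonexpansive, and its fixed points are the minimizers of $G$.

**Lemma 2.1** (Bauschke and Combettes 2017) *Let $T$ be firmly nonexpansive and let $C$ be nonempty, closed and convex.*

(i) *If $Tv=v$, then $\langle x-Tx,v-Tx\rangle\le0$ for all $x$.*

(ii) *If $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

(iii) *$\langle x-P_Cx,v-P_Cx\rangle\le0$ for all $x$ and all $v\in C$.*

An *interval* of indices is a finite set of consecutive positive integers. Given weights $\gamma_n>0$, put $\gamma(J)=\sum_{n\in J}\gamma_n$.

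**Definition 2.1** A set $U\subset\mathbb N$ is *negligible* if
$$\lim_{m\to\infty}\sup\{\gamma(U\cap I): I\text{ an interval},\ \min I\ge m,\ \gamma(I)\le1\}=0.$$

Finite sets are negligible.

**Lemma 2.2** *If $\gamma_n=1/(n+1)$, every set of natural density zero is negligible.*

*Proof* If $\min I=M$ and $\gamma(I)\le1$, then $\max I\le6M$. Hence $\gamma(U\cap I)\le|U\cap[1,6M]|/M\to0$. □

## 3 Strong convergence

Let $A:H_1\to H_2$ be bounded and linear. Let $F$ and $G$ be proper lower semicontinuous convex functions on $H_1$ and $H_2$. The solution set of the proximal SFP is the closed convex set
$$\Gamma=\{x\in\arg\min F: Ax\in\arg\min G\}.$$
Ma et al. (2022) state the problem as minimizing $F+G_\tau\circ A$, where $G_\tau$ is the Moreau envelope. Their proof uses the set $\Gamma$ above, and the two solution sets agree when $\Gamma\ne\emptyset$.

Working in $H_1\times H_2$, define
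$$Bx=(x,Ax),\qquad T(x,y)=(\operatorname{prox}_{\tau F}x,\operatorname{prox}_{\tau G}y).$$
Then $T$ is firmly nonexpansive, $B^*(x,y)=x+A^*y$ and $\Gamma=\{x:TBx=Bx\}$. We use the following conditions.

(A1) $\Gamma\neq\emptyset$.

(A2) $\gamma_n\in\,]0,1[$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $0\le\tilde\tau_n=o(\gamma_n)$.

(A3) $f:H_1\to H_1$ is a contraction with constant $\rho\in[0,1[$.

(A4) $\underline\kappa:=\inf\kappa_n>0$ and $\sup\kappa_n<4$.

**Algorithm 1**

**Step 0.** Choose $x_0,x_1\in H_1$ and a cut-off sequence $\{\varepsilon_n\}\subset[0,1]$ with $\varepsilon_n\to0$. Set $n=1$.

**Step 1.** Choose $\sigma_n\ge0$ with $\sigma_n\|x_n-x_{n-1}\|\le\tilde\tau_n$, and put $w_n=x_n+\sigma_n(x_n-x_{n-1})$.

**Step 2.** Obtain a vector $a_n\in H_2$ in place of $Aw_n$. Compute
$$b_n=(w_n,a_n),\qquad p_n\approx Tb_n,\qquad r_n=b_n-p_n,\qquad g_n\approx B^*r_n.$$

**Step 3.** Put $\nu_n=1+\|r_n\|+\|p_n\|+\|g_n\|$ and
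$$\phi_n=\tfrac12\big(\langle g_n,w_n\rangle-\langle r_n,p_n\rangle\big),\qquad
\lambda_n=\begin{cases}\kappa_n\phi_n/\|g_n\|^2,& g_n\ne0\text{ and }\phi_n>\varepsilon_n\nu_n,\\0,&\text{otherwise.}\end{cases}$$

**Step 4.** Compute
$$y_n=w_n-\lambda_ng_n,\qquad x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)y_n.$$
Increase $n$ by one and go to Step 1.

For $\eta>0$, call an interval $J$ *$\eta$-admissible* if
$$\min_{m,n\in J}\|a_n-Aw_m\|\le\eta\quad\text{and}\quad\gamma(J)\min\{|J|,1/\varepsilon(J)\}\le\eta,\tag{3.1}$$
where $\varepsilon(J)=\min_{n\in J}\varepsilon_n$ and $1/0=\infty$. Thus $J$ is short and contains one accurate, possibly delayed, value of $A$. Note that (3.1) implies $\gamma(J)\le\eta$. Our conditions on the errors are as follows.

(A5) $\|p_n-Tb_n\|\le\delta_n$ and $\|g_n-B^*r_n\|\le\delta_n(1+\|r_n\|)$, where $\delta_n=\chi_n\varepsilon_n$ and $0\le\chi_n\to0$.

(A6) For every $\eta>0$, some family of disjoint $\eta$-admissible intervals covers $\mathbb N$ up to a negligible set.

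The algorithm uses neither $\delta_n$ nor the intervals in (A6).

**Remark 3.1** Suppose that all evaluations are exact and $\varepsilon_n=0$. In the notation of Ma et al. (2022), we then have $\phi_n=\frac12\|r_n\|^2=E(w_n)+L(w_n)$ and $g_n=\nabla E(w_n)+\nabla L(w_n)$. Hence Algorithm 1 produces their iterates, with the same number of operator evaluations.

**Lemma 3.1** *Assume (A4) and (A5), let $z\in\Gamma$, and put $\ell_n=\|y_n-w_n\|$. There is $c>0$ such that, for all large $n$ and whatever $a_n$ is,*
$$\|y_n-z\|^2\le\|w_n-z\|^2-2c\ell_n^2,\tag{3.2}$$
$$\underline\kappa\varepsilon_n\ell_n\le\ell_n^2,\qquad \phi_n\le\nu_n(\varepsilon_n+\ell_n/\underline\kappa).\tag{3.3}$$

*Proof* Let $e=p_n-Tb_n$. Lemma 2.1(i) gives $\langle r_n+e,Bz-p_n+e\rangle\le0$, so
$$\langle r_n,Bz-p_n\rangle\le\delta_n(\|r_n\|+\|Bz\|+\|p_n\|).$$
Also $\langle g_n,z\rangle\le\langle r_n,Bz\rangle+\delta_n(1+\|r_n\|)\|z\|$. With $C_z=1+\|Bz\|+\|z\|$, these inequalities yield
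$$\langle g_n,w_n-z\rangle\ge2\phi_n-C_z\delta_n\nu_n.$$

If $\phi_n\le\varepsilon_n\nu_n$, then $\ell_n=0$ and all assertions hold. Otherwise, for large $n$,
$$\langle g_n,w_n-z\rangle\ge(2-C_z\chi_n)\phi_n>0.$$
Thus $g_n\neq0$ and $\ell_n=\kappa_n\phi_n/\|g_n\|$. Since $\|g_n\|\le\nu_n$, this gives (3.3). Finally, $\lambda_n\phi_n=\ell_n^2/\kappa_n$, so
$$\|y_n-z\|^2\le\|w_n-z\|^2-\Big(\frac{4-2C_z\chi_n}{\kappa_n}-1\Big)\ell_n^2.$$
Now (3.2) follows from (A4). □

**Theorem 3.1** *Under (A1)–(A5), the sequences $\{x_n\}$ and $\{w_n\}$ of Algorithm 1 are bounded. If (A6) also holds, then $\{x_n\}$ converges strongly to the unique point $z=P_\Gamma f(z)$.*

*Proof* The point $z$ exists and is unique because $P_\Gamma f$ is a contraction. Put $u=f(z)-z$ and $d_n=\|x_n-z\|$. Throughout, $n$ is so large that Lemma 3.1 applies and $\tilde\tau_n\le\gamma_n\le1/2$.

*Basic estimates.* By (3.2), $\|y_n-z\|\le d_n+\tilde\tau_n$. Hence
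$$d_{n+1}\le(1-(1-\rho)\gamma_n)d_n+\gamma_n(\|u\|+1)\le\max\Big\{d_n,\frac{\|u\|+1}{1-\rho}\Big\}.$$
Therefore $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{f(x_n)\}$ are bounded.

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of $\|\cdot\|^2$ give
$$\begin{aligned}d_{n+1}^2&\le\|\gamma_n(f(x_n)-f(z))+(1-\gamma_n)(y_n-z)\|^2+2\gamma_n\langle u,x_{n+1}-z\rangle\\
&\le\gamma_n\rho d_n^2+(1-\gamma_n)\|y_n-z\|^2+2\gamma_n\langle u,x_{n+1}-z\rangle.\end{aligned}$$
Put $h_n=2\gamma_n\langle u,x_{n+1}-z\rangle-c\ell_n^2$. By (3.2) and $\|w_n-z\|^2\le d_n^2+o(\gamma_n)$,
$$d_{n+1}^2\le d_n^2-(1-\rho)\gamma_nd_n^2+h_n+o(\gamma_n).\tag{3.4}$$
By boundedness, there is $K>0$ such that
$$h_n\le K\gamma_n-c\ell_n^2,\qquad d_{n+1}^2\le d_n^2+K\gamma_n,\tag{3.5}$$
$$\|w_n-x_n\|\le\gamma_n,\qquad\|x_{n+1}-x_n\|\le\ell_n+K\gamma_n.\tag{3.6}$$

*Claim.* For every $\theta>0$ there is $\eta\in\,]0,\theta]$ such that every $\eta$-admissible interval $J$ with $\min J\ge1/\eta$ satisfies
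$$\sum_{n\in J}h_n\le\theta\gamma(J).\tag{3.7}$$

Suppose not. Then for all large $k$ there is a $(1/k)$-admissible interval $J_k$ with $\min J_k\ge k$ that violates (3.7). By (3.5), $c\sum_{J_k}\ell_n^2\le K\gamma(J_k)$. The Cauchy–Schwarz inequality and the first part of (3.3) give
$$\sum_{n\in J_k}\ell_n\le\min\left\{\sqrt{\frac Kc|J_k|\gamma(J_k)},\ \frac{K\gamma(J_k)}{c\underline\kappa\,\varepsilon(J_k)}\right\}.$$
By (3.1), the right side tends to zero, and so does $\gamma(J_k)$. By (3.6), the diameter of $\{x_n,w_n,x_{n+1}:n\in J_k\}$ tends to zero. After passing to a subsequence, any selection of points from these sets converges weakly to the same point $v$.

By (3.1) and the diameter estimate, there are indices $n=n(k)\in J_k$ with $b_n-Bw_n\to0$. Along these indices $b_n\rightharpoonup Bv$, and $\nu_n$ is bounded by (A5). Moreover,
$$2\phi_n=\langle r_n,Bw_n-p_n\rangle+o(1)=\|r_n\|^2+o(1).$$
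The second part of (3.3) gives $\limsup\phi_n\le0$. Hence $r_n\to0$, and so $b_n-Tb_n\to0$. By Lemma 2.1(ii), $v\in\Gamma$. Lemma 2.1(iii) now gives
$$\max_{n\in J_k}\langle u,x_{n+1}-z\rangle\to\langle u,v-z\rangle\le0.$$
Thus (3.7) holds for the late intervals of the subsequence. This contradiction proves the claim.

*Convergence.* Let $D=\limsup d_n^2$. Fix $t\in\,]0,1[$ and $\theta>0$, and take $\eta$ from the claim. Take the corresponding family from (A6), and let $U$ be the set it leaves uncovered.

Let $N\to\infty$ along indices with $d_N^2\to D$. Let $I=\{M,\dots,N-1\}$ be the shortest interval ending at $N-1$ with $\gamma(I)\ge t$. By (A2), $M\to\infty$ and $\gamma(I)\to t$. The interval $I$ consists of members of the family, parts of at most two further members, and $U\cap I$. Hence (3.5) and (3.7) give
$$\sum_{n\in I}h_n\le\theta\gamma(I)+2K\eta+K\gamma(U\cap I)\le\theta(t+2K)+o(1).$$
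By (3.5), $d_n^2\ge d_N^2-K\gamma(I)$ for $n\in I$. Summing (3.4) over $I$ and using $\limsup d_M^2\le D$, we obtain
$$(1-\rho)\,t\,(D-Kt)\le\theta(t+2K).$$
Letting $\theta\to0$ gives $D\le Kt$, and letting $t\to0$ gives $D=0$. □

**Corollary 3.1** *Assume (A1)–(A5). If $\|a_n-Aw_n\|\to0$, at any rate, then $x_n\to z=P_\Gamma f(z)$. This applies in particular to the SFP with closed convex sets $C$ and $Q$, where $T=(P_C,P_Q)$.*

*Proof* For each $\eta>0$, all but finitely many singletons are $\eta$-admissible. For the SFP, let $F$ and $G$ be the indicator functions of $C$ and $Q$. □

**Remark 3.2** By Remark 3.1, Theorem 3.1 of Ma et al. (2022) is contained in the error-free case of Corollary 3.1. The range $]0,4[$ in (A4) is not new; see López et al. (2012).

We next determine the tolerable errors exactly. Fix $\gamma_n=1/(n+1)$, $\kappa_n\equiv\kappa\in\,]0,2[$ and $\delta_n=0$, and let $\Delta_n\in[0,\infty]$ be given. We say that a cut-off sequence *tolerates* $\{\Delta_n\}$ if $x_n\to P_\Gamma f(z)=z$ in every run of Algorithm 1, in any Hilbert spaces, that satisfies (A1)–(A3) and $\|a_n-Aw_n\|\le\Delta_n$.

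**Theorem 3.2** *With these parameters, the following hold.*

(i) *The cut-off $\varepsilon_n\equiv0$ tolerates $\{\Delta_n\}$ if and only if, for every $\eta>0$, the set*
$$U_\eta=\{n:\Delta_m>\eta\text{ for all integers }m\in[n,n+\eta\sqrt n\,]\}$$
*has natural density zero.*

(ii) *Some cut-off tolerates $\{\Delta_n\}$ if and only if, for every $\eta>0$ and all large $n$, there is $m\in[n,(1+\eta)n]$ with $\Delta_m\le\eta$.*

*Proof* *Sufficiency in (i).* Given $\eta>0$, choose $\zeta\in\,]0,\eta]$ with $9\zeta^2<\eta$. Divide $\mathbb N$ into consecutive intervals, the one starting at $m$ having length $\lceil3\zeta\sqrt m\rceil$. Along them, $|J|\gamma(J)\to9\zeta^2$. So every late interval containing an index with $\Delta_n\le\zeta$ is $\eta$-admissible. In each of the other late intervals, at least half of the indices belong to $U_\zeta$. Their union therefore has density zero, and Lemma 2.2 gives (A6).

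*Sufficiency in (ii).* Choose $N_1<N_2<\cdots$ such that the hypothesis with $\eta=1/i$ holds for $n\ge N_i$. Divide $\{n\ge N_1\}$ into consecutive intervals $J_k$, where an interval starting at $m\in[N_i,N_{i+1}[$ ends at $\lfloor(1+1/i)m\rfloor$. Then $\gamma(J_k)\to0$ and $\min_{J_k}\Delta_n\to0$. Taking $\varepsilon_n=\min\{1,\sqrt{\gamma(J_k)}\}$ on $J_k$ gives (A6).

*A test problem.* Let $\eta$ be a number for which the condition in question fails. Take $H_1=H_2=\ell^2$ with basis $\{e_j\}$, $Ae_j=e_j/j$ and $F=0$, and let $G$ be the indicator function of $\{0\}$. Then $\Gamma=\{0\}$. Let $\sigma_n=0$ and $f\equiv x_0=x_1=\frac\eta2e_1$.

Put $\mu=\kappa/2\in\,]0,1[$, $X_n=2nx_n/\eta$ and $Y_n=2ny_n/\eta$. Then $g_n=Aa_n$, $\phi_n=\frac12\langle g_n,x_n\rangle$ and
$$X_{n+1}=Y_n+e_1,\qquad Y_n=\begin{cases}X_n-\mu\dfrac{\langle g_n,X_n\rangle}{\|g_n\|^2}g_n,&\lambda_n>0,\\ X_n,&\lambda_n=0.\end{cases}\tag{3.8}$$
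Hence $\|X_n\|\le n$ and $\|Ax_n\|\le\eta/2$. Whenever $\Delta_n>\eta$, we may therefore choose any $a_n$ with $\|a_n\|\le\eta/2$. Unless stated otherwise, we take $a_n=Ax_n$. It suffices to arrange that $X_n/n\not\to0$.

*Necessity in (ii).* There are infinitely many intervals $[n,(1+\eta)n]$ on which $\Delta_m>\eta$. Take $a_m=0$ on them. There $X_{m+1}=X_m+e_1$ for every cut-off, which excludes $X_m/m\to0$.

*Necessity in (i).* Now $\varepsilon_n=0$. We first show that wrong values can turn the iterate with little loss of norm. Let $X=X_n\ne0$ and $X'$ be finitely supported orthogonal vectors of equal norm, and let $\omega>0$ be small. We can choose $a_n$ so that $g_n$ is a positive multiple of $X\sin\omega-X'\cos\omega$. Then (3.8) gives
$$Y_n=(1-\mu\sin^2\omega)X+\mu\sin\omega\cos\omega\,X'.$$
The angle between $X$ and $Y_n$ is $\mu\omega+O(\omega^3)$, and $\|Y_n\|\ge(1-\omega^2)\|X\|$. Thus, for large $q$, any turn through an angle at most $2\pi/q$ can be realized with
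$$\|Y_n\|\ge(1-K_1/q^2)\|X_n\|,\qquad K_1=16\pi^2/\mu^2.\tag{3.9}$$
All vectors below have finite support.

Since $U_\eta$ has positive upper density, there are $\beta>0$ and infinitely many $N$ with $|U_\eta\cap[\beta N,N]|\ge\beta N$. Keep an infinite set of large such $N$ for which the ranges $[\beta N,2N]$ are disjoint. For each of them, put $q=\lfloor\eta\sqrt{\beta N}/3\rfloor$ and choose $j$ with
$$4N^2/j^2\le\min\{1,1/\mu-1\}.$$
Each $n\in U_\eta\cap[\beta N,N]$ starts a block of $3q$ indices on which $\Delta_m>\eta$. A greedy choice gives at least $\beta N/(3q)$ disjoint blocks, all ending before $2N$. On each block we use three phases of $q$ steps.

1. Turn $X_n$ towards $e_1$ through $\pi/q$, or through the remaining angle if that is smaller. If $X_n=0$ or no turn is needed, take $a_n=0$. Adding $e_1$ does not increase the angle to $e_1$, so this phase ends at a positive multiple of $e_1$.
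2. Take $a_n=0$. This increases the norm by $q$.
3. At the $i$th step, turn in the plane of $e_1$ and $e_j$ so that $Y_n$ has polar angle $\pi i/(2q)$.

The third phase is feasible by induction. Adding $e_1$ to a vector at angle at most $\pi/2$ from $e_1$ does not decrease its norm. By (3.9), the norms therefore stay at least $(1-K_1/q)q\ge q/2$. Adding $e_1$ then changes the angle by at most $\arcsin(2/q)\le\pi/q$, so the next turn is at most $2\pi/q$. Consequently, the $k$th block ends at $e_1+t_ke_j$ with $t_k\ge q/2$.

Between consecutive blocks the evaluations are exact. If $X_n=se_1+te_j$ with $s\ge1$ and $0\le t\le2N$, then
$$\lambda_n=\mu\frac{s^2+t^2/j^2}{s^2+t^2/j^4}\le\mu\Big(1+\frac{4N^2}{j^2}\Big)\le1,$$
$$X_{n+1}=\big((1-\lambda_n)s+1\big)e_1+(1-\lambda_n/j^2)\,t\,e_j.$$
So this form is preserved, and over at most $2N$ steps the coordinate $t$ decreases by at most $4N^2/j^2\le1$. The next block thus starts with norm at least $t_k-1$ and angle at most $\pi/2$. By (3.9),
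$$t_{k+1}\ge(1-2K_1/q)(t_k-1+q).$$
For large $q$, this gives $t_{k+1}\ge t_k+q/2$ whenever $t_k\le q^2/(8K_1)$. Hence some $t_k$ is at least $\min\{q^2/(8K_1),\beta N/6\}$. Since $q^2\sim\eta^2\beta N/9$, we conclude that $\limsup\|X_n\|/n>0$. □

**Remark 3.3** Suppose that the values of $A$ are exact at the indices $\lceil k^s\rceil$, where $s\ge1$, and arbitrary elsewhere. In the setting of Theorem 3.2, convergence without a cut-off is guaranteed precisely when $s<2$. With a suitable cut-off, it is guaranteed for every $s$.

Condition (A5) requires a known null sequence that dominates the remaining errors. No deterministic method can do without such information. Below, a method is any deterministic rule that produces an output $\hat x_n$ from everything it has received up to step $n$.

**Theorem 3.3**

(i) *Let $H_1=H_2=\ell^2$ and $F=0$, and let $G$ be the indicator function of $\{y^\dagger\}$, where $y^\dagger=\sum4^{-j}e_j$. At step $n$, a method receives an operator $A_n$ together with its adjoint, and may request finitely many exact values of $A$. For every method there are a compact $A$ with $\Gamma\neq\emptyset$ and operators $A_n$ with $\|A_n^*-A^*\|\to0$ such that $\{\hat x_n\}$ does not converge weakly to a point of $\Gamma$.*

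(ii) *Let $H_1=H_2=\mathbb R$, $A=I$ and $F=0$. At step $n$, a method receives a convex function $G_n$. For every method there are a convex $G$ with $\Gamma\ne\emptyset$ and functions $G_n$ with $\operatorname{prox}_{\tau G_n}\to\operatorname{prox}_{\tau G}$ uniformly such that $\{\hat x_n\}$ does not converge to a point of $\Gamma$. The same holds with $F$ and $G$ interchanged.*

*Proof* (i) We construct $A_nx=\sum_{j\le n}\langle\alpha_j,x\rangle e_j$ while the method runs, and answer its requests at step $n$ using $A_n$. A unit vector is *fresh* if it is orthogonal to all earlier request points and all earlier fresh vectors.

Start with $\alpha_1=e_1/4$, regard $e_1$ as fresh, and call the index $1$ *pending*. At the start of step $n\ge2$, let $j$ be the pending index.

- If $\|\hat x_{n-1}\|<j/2$, put $\alpha_n=2^{-n}v$ with $v$ fresh.
- Otherwise, take fresh vectors $v$ and $v'$, add $2^{-j}v$ to $\alpha_j$, and put $\alpha_n=4^{-n}v'/n$. The index $n$ becomes pending in place of $j$.

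The rank-one increments have summable norms, so $A_n$ converges in norm to a compact operator $A$. Every increment vanishes at all earlier request points, so all answers were exact values of $A$.

The final rows $\alpha_j$ are nonzero and mutually orthogonal, and $\|\alpha_j\|\ge2^{-j}$ for all but at most one $j$. Hence $\sum4^{-j}\alpha_j/\|\alpha_j\|^2$ converges and solves $Ax=y^\dagger$.

If the pending index changes infinitely often, then $\{\hat x_n\}$ is unbounded. Otherwise some $j$ remains pending. Then $\|\hat x_n\|<j/2$ eventually, whereas every solution has norm at least $4^{-j}/\|\alpha_j\|=j$. In both cases weak convergence to a solution fails.

(ii) In stage $k$, present the function $|x-(-1)^k|/k$. Pass to stage $k+1$ once an output lies within $1/2$ of $(-1)^k$. If some stage $k$ never ends, let $G$ be its function. The outputs then stay away from the only solution $(-1)^k$. Otherwise let $G=0$. The proximal errors in stage $k$ are then at most $\tau/k$, and the outputs oscillate. The argument is symmetric in $F$ and $G$. □

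## 4 Examples

We verify (A6) analytically in four situations; no numerical experiments are reported. Conditions (A1)–(A5) are assumed throughout, so $\{w_n\}$ is bounded.

**Example 4.1** (Discretization without an error estimate) Let $a_n=A_nw_n$ with $\|A_n-A\|\to0$. Corollary 3.1 applies however slow this convergence is. One instance is $A_n=\Pi_nA$, where $A$ is compact and the orthogonal projections $\Pi_n$ converge pointwise to the identity.

**Example 4.2** (Unbounded delays) Let $\gamma_n=1/(n+1)$ and $a_n=Aw_{n-k_n}$, where $0\le k_n<n$ and $k_n=o(\sqrt n)$. Use consecutive intervals, the one starting at $m$ having length $\lceil\frac12\sqrt{\eta m}\rceil$. Then $|J|\gamma(J)\to\eta/4$, and the last index $n$ of a late interval $J$ satisfies $n-k_n\in J$. Hence (A6) holds.

With $\varepsilon_n=1/\log(n+2)$, all delays $k_n=O(n^s)$ with $0<s<1$ are allowed. It suffices to use lengths $\lceil m^{s'}\rceil$ with $s<s'<1$.

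**Example 4.3** (Persistent noise and the LASSO problem) Let $\gamma_n=1/(n+1)$. Suppose that for every $\eta>0$, conditionally on the past, the event $\|a_n-Aw_n\|\le\eta$ has probability at least $\varrho_\eta>0$. Use consecutive intervals of length $\lceil m^{1/3}\rceil$. The interval starting at $m$ contains no such index with probability at most $(1-\varrho_\eta)^{m^{1/3}}$. By the Borel–Cantelli lemma, applied for $\eta=1,\frac12,\frac13,\dots$, condition (A6) holds almost surely.

This covers independent, identically distributed errors whose support contains $0$, with no assumption on means or moments. For instance, take the consistent LASSO model of Ma et al. (2022), with $C=\{x:\|x\|_1\le R\}$ and $Q=\{y^\dagger\}$. Convergence to the exact point $z$ persists when the products $Aw_n$ carry independent nondegenerate Gaussian noise with a fixed covariance and any fixed bias.

**Example 4.4** (No forward evaluations) Let $A$ be compact and let $\{\xi_i\}$ be dense in $H_2$. Put $a_n=\xi_i$, where $2^{i-1}$ is the largest power of $2$ dividing $n$. The set $\{Aw_n\}$ is relatively compact. So, given $\eta>0$, there is $i$ such that each of its points is within $\eta$ of one of $\xi_1,\dots,\xi_i$. Every interval of length $2^i$ uses all these vectors, and is therefore $\eta$-admissible if it is late enough.

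Thus $x_n\to z$ although only $A^*$ is ever applied. By Theorem 3.3(i), no deterministic method that applies only $A$ has this guarantee for all compact operators.

## 5 Conclusions

For consistent proximal split feasibility problems, a change of stepsize extends the theorem of Ma et al. (2022) to forward evaluations that are accurate only occasionally. For weights $1/(n+1)$, constant relaxation in $]0,2[$ and otherwise exact data, the tolerable error bounds are characterized completely. Errors in the adjoint and the proximal mappings may vanish arbitrarily slowly if a majorant is known, and no deterministic method handles all vanishing errors of these kinds. Convergence rates and inconsistent problems are not treated here.
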